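# Learning Bayesian Networks on Sparse Candidate Graphs: The Computational Value of Slightly Wrong Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of Bayesian networks whose arcs lie in a known candidate graph of bounded degree. The problem is easy given a correct ordering of the variables, and NP-hard given none. We show that it stays easy when a small constant fraction of the variables, chosen at random, are misplaced. For most databases drawn from the user's prior, of any size, the posterior over structures can be approximately sampled and normalized in polynomial time. For any decomposable metric, a noisy ordering of an optimal structure yields a nearly optimal structure. Consequently, any network on the candidate graph can be learned in cross entropy from data and a noisy ordering, without faithfulness or positivity. The same results hold for a noisy prior network of bounded depth. At unbounded depth, optimizing a general decomposable metric remains NP-hard, under randomized reductions, at every constant noise rate.

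## 1 Introduction

Heckerman, Geiger, and Chickering (1994), herein HGC, proposed that learning begin with a *prior network* drawn by the user. They expected this network to contain mistakes. Their structure prior charges a factor $\kappa$ for each arc that departs from it, and their experiments repair a randomly corrupted gold-standard network by local search. They derived a metric that weighs knowledge against data, but gave no guarantee that the resulting posterior can be maximized, sampled, or normalized.

In this paper, we ask whether fallible knowledge makes these computations feasible. Exact knowledge of an ordering does. A user who misplaces a fraction $\eta$ of $n$ variables, however, leaves exponentially many possible repairs.

We assume throughout that arcs are confined to a known candidate graph of constant degree $\Delta$. We consider two kinds of knowledge: an ordering, and a prior network whose directed paths have bounded length. For each kind, we prove that the following hold below a positive error rate that does not depend on $n$ or on the number of cases.

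1. If the database is drawn from the user's prior, then with high probability the posterior can be approximately sampled and normalized in polynomial time (Theorems 2 and 3). Theorem 3 treats the metric and structure prior of HGC, restricted to the candidate graph.
2. For any decomposable metric, noisy knowledge of an optimal structure suffices to find a nearly optimal one in polynomial time (Theorem 4).
3. Every gold-standard network on the candidate graph, with arbitrary parameters and boundedly many states per variable, can be learned from noisy knowledge and data to total cross entropy $\epsilon$ in polynomial time (Theorem 5).

The error rates that we prove tolerable are very small. Some such limit is unavoidable under a cryptographic assumption, and the bound on depth cannot be dropped from the second result (Section 8).

All three results come from one sampling theorem, which places no upper bound on the strength of the evidence. Its hypothesis is only that, under the posterior, the user's mistakes are unlikely to crowd into a large connected region. We show that this property of a single distribution controls an entire path of distributions, leading from complete trust in the user to the posterior.

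## 2 Networks, Metrics, and Notation

Let $U$ be a domain of $n\ge 2$ discrete variables, which we identify with $1,\ldots,n$. A structure $B_S$ is an acyclic choice of parent sets $\Pi_i$. A database $D$ consists of $m$ complete cases. Under the assumptions of HGC,

$$p(D|B_S)=\prod_i \ell_i(\Pi_i),\qquad 
\ell_i(\Pi_i)=\prod_j\frac{\Gamma(N'_{ij})}{\Gamma(N'_{ij}+N_{ij})}\prod_k\frac{\Gamma(N'_{ijk}+N_{ijk})}{\Gamma(N'_{ijk})}.\tag{1}$$

Here $N_{ijk}$ counts the cases with variable $i$ in state $k$ and its parents in instance $j$. The $N'_{ijk}>0$ are Dirichlet exponents, and dropping $k$ denotes summation over $k$. Equation 1 is the BD metric. The BDe metric is the special case in which the exponents come from a prior network and an equivalent sample size.

**Assumption 1 (Candidate Graph)** *The user supplies an undirected graph $K$ on $U$ of maximum degree at most $\Delta$, where $\Delta\ge2$ is a constant. Every structure under consideration has its arcs on edges of $K$.*

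We let $A$ be a number such that, for every database of $m$ cases,

$$n+\sum_i\ln\frac{\max_\Pi \ell_i(\Pi)}{\min_\Pi \ell_i(\Pi)}\le A.\tag{2}$$

Each $\ell_i$ is a product of $m$ predictive probabilities, each at least $\min N'_{ijk}/(\max N'_{ij}+m)$. Thus we can take $A$ polynomial in the length of the input.

The *depth* of a structure is the number of arcs on its longest directed path. Distance between distributions means total variation distance. The accuracy parameter satisfies $0<\epsilon\le1/2$, and *polynomial* means polynomial in the input length, $A$, and $1/\epsilon$. We describe the algorithms in exact arithmetic; polynomially many bits of precision suffice.

## 3 Learning with Knowledge of Order: Previous Work

Given an ordering, the parent sets can be optimized or summed out separately (Buntine, 1991; Cooper and Herskovits, 1992). Without one, maximizing the BDe metric is NP-hard (Chickering, 1996). Maximizing a general decomposable metric is NP-hard even under Assumption 1 (Ordyniak and Szeider, 2013). Koivisto and Sood (2004) sum over all orderings in exponential time, and we use their dynamic program on small sets of variables. Friedman and Koller (2003) sample orderings with a Markov chain, without a bound on its mixing time.

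The closest earlier use of an imperfect ordering is that of Grüttemeier et al. (2021). They search within a given distance of an ordering, and their running times are not polynomial when that distance is linear in $n$. Other guarantees restrict the graph or the parameters. Bhattacharyya et al. (2024) learn networks with a known chordal skeleton. Zhou and Chang (2023) prove rapid mixing for Gaussian networks under conditions that make the posterior concentrate. Noisy copies of optimal solutions have also been used to improve approximation ratios for cut problems (Cohen-Addad et al., 2024).

We borrow several tools. The exchange of connected components between two samples appears in Jerrum and Sinclair (1989) and van den Berg (1993). Connected sets with a high density of errors are counted in the theory of quantum codes (Kovalev and Pryadko, 2013; Fawzi et al., 2018). Weak Poincaré inequalities (Röckner and Wang, 2001) are combined with warm starts by El Alaoui et al. (2023) and with annealing by Huang et al. (2025). In a related vein, Zhang and Gopalakrishnan (2025) show that weak noise on a Gibbs distribution can be reversed locally. Our main addition is the comparison in Proposition 3, which lets these tools work for arbitrarily strong interactions on any graph of bounded degree.

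## 4 Separability and Crowding

In this section, we isolate the two properties on which our results depend.

Let $G$ be a graph on $U$ of maximum degree at most $d$, where $d\ge2$. In applications, $G$ joins variables that are close in $K$. The words *connected* and *component* refer to subgraphs induced in $G$.

A *configuration* $t$ assigns each variable $i$ a value $t_i$ from a finite set, such as a position in an ordering or a parent set. The user's own configuration is $o$. The *exceptions* of $t$ form the set $X(t)=\{i:t_i\ne o_i\}$. We write $t^Q$ for the configuration that equals $t$ on $Q$ and $o$ elsewhere.

A weight function $w\ge0$ with $w(o)=1$ is *separable* if

$$w(t)=\prod_{Q\text{ a component of }X(t)}w(t^Q).\tag{3}$$

That is, repairs in regions that are not adjacent contribute independent factors. These factors may be zero, or exponentially large in $m$.

**Proposition 1 (Exchange)** *Let $w$ be separable. Take several configurations, let $Y$ be the union of their exceptions, and let $Q$ be a union of components of $Y$. Permuting the restrictions of the configurations to $Q$ changes neither $Y$ nor the product of their weights.*

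**Proof.** The set $Y$ is clearly unchanged. Both before and after the permutation, every component of every $X(t)$ lies inside $Q$ or outside it. Hence $w(t)=w(t^Q)\,w(t^{U\setminus Q})$, and the permutation only rearranges these factors. $\square$

We call a set $F$ *$(L,\alpha)$-crowded* if some connected set $Q$ with $|Q|>L$ satisfies $|F\cap Q|\ge\alpha|Q|$.

There are at most $n(ed)^k$ connected sets of size $k$. Indeed, such a set is determined by a root and by a record of which $k-1$ of the at most $dk$ edges examined in a breadth-first search enter the search tree. The number of records is at most $\binom{dk}{k-1}\le(ed)^k$.

**Proposition 2 (Random Mistakes Are Not Crowded)** *Let $F$ be a random set such that each $S\subseteq U$ is a union of components of $F$ with probability at most $\eta^{|S|}$. If $\eta\le(4ed)^{-1/\alpha}$, then $F$ is $(L,\alpha)$-crowded with probability at most $n2^{-L}$.*

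**Proof.** Enlarge a set $Q$ that witnesses crowding by all components of $F$ that meet it. It remains a witness, and $F\cap Q$ is now a union of components of $F$. Summing over $Q$ and $F\cap Q$ bounds the probability by

$$\sum_{k>L}n(ed)^k\,2^k\,\eta^{\alpha k}\le n2^{-L}.\qquad\square$$

In particular, the hypothesis holds when variables enter $F$ independently, each with probability at most $\eta$.

## 5 The Sampler

Fix a separable $w$. For $0<\lambda\le1$, define

$$Z_\lambda=\sum_t\lambda^{|X(t)|}w(t),\qquad \mu_\lambda(t)=\lambda^{|X(t)|}w(t)/Z_\lambda .$$

These weights are again separable. Our target is $\mu_1$, whereas for tiny $\lambda$ nearly all the mass is on $o$. Let

$$\gamma=\mu_1\{t: X(t)\text{ is }(L,1/3)\text{-crowded}\}.$$

A *block* is a nonempty connected set of at most $L$ variables. The number $N$ of blocks is at most $2n(ed)^L$, and we can list them by adding one variable at a time. A *block update* chooses a block uniformly and redraws its values from $\mu_\lambda$, given all other values. The sampler starts at $o$ and performs block updates while raising $\lambda$ slowly to one.

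**Theorem 1 (Sampling)** *There is an absolute constant $c$ with the following property. Let $w$ be separable, let $Z_1\le e^A$ with $A\ge1$, and suppose that $\gamma\le(\epsilon/(nA))^c$. Then $(ed)^L\,\mathrm{poly}(n,A,1/\epsilon)$ block updates suffice to draw a configuration whose distribution is within $\epsilon$ of $\mu_1$. They also suffice to estimate $Z_1$ within a factor $1\pm\epsilon$, with probability at least $1-\epsilon$.*

The hypothesis concerns $\mu_1$ alone. We first transfer it to every $\mu_\lambda$.

**Proposition 3 (Comparison)** *Let $s$ and $t$ be independent draws from $\mu_\lambda$. The probability that $X(s)\cup X(t)$ has a component larger than $L$ is at most $3\gamma$.*

**Proof.** Draw $r$ independently from $\mu_1$. It suffices to bound the probability of the larger event $E$ that $X(r)\cup X(s)\cup X(t)$ has a component larger than $L$. On $E$, let $Q$ be the first such component, where components are ordered by their least elements.

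Rotate the three restrictions to $Q$ cyclically. This operation preserves $Q$ and partitions $E$ into orbits of at most three triples. The probability of a triple is proportional to

$$w(r)w(s)w(t)\;\lambda^{|X(r)|+|X(s)|+|X(t)|}\;\lambda^{-|X(r)|}.$$

By Proposition 1, only the last factor varies within an orbit. Because $\lambda\le1$, a triple that maximizes $|X(r)\cap Q|$ is a most probable member of its orbit. It therefore carries at least a third of the orbit's probability.

The three sets of exceptions cover $Q$, so in this triple $|X(r)\cap Q|\ge|Q|/3$. Thus $X(r)$ is crowded. Summing over orbits gives $\Pr(E)/3\le\gamma$. $\square$

Next, we show that block updates reduce variance. Work in $L^2(\mu_\lambda)$, and let $P_M$ be conditional expectation given the values outside block $M$. Each $P_M$ is an orthogonal projection, and the transition operator is $P=N^{-1}\sum_MP_M$. Put

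$$\mathcal E(f)=\langle f,(I-P)f\rangle=N^{-1}\sum_M\|f-P_Mf\|^2 .$$

**Proposition 4 (Variance Bound)** *If $0\le f\le2$, then $\mathrm{Var}(f)\le2nN\,\mathcal E(f)+6\gamma$.*

**Proof.** For independent draws $s$ and $t$, we have $\mathrm{Var}(f)=\frac12\mathrm E(f(s)-f(t))^2$. By Proposition 3, the pairs with a component larger than $L$ contribute at most $6\gamma$.

For any pair, list the components of $X(s)\cup X(t)$ in order as $Q_1,Q_2,\ldots$. Let $z_j$ equal $t$ on $Q_1\cup\cdots\cup Q_j$ and $s$ elsewhere. This path leads from $s$ to $t$ in at most $n$ steps, and by Proposition 1 it stays in the support of $\mu_\lambda$.

Suppose that all the $Q_j$ are blocks, and write $f_M=f-P_Mf$. Because $z_{j-1}$ and $z_j$ agree outside $Q_j$, the function $P_{Q_j}f$ takes the same value at both. The Cauchy–Schwarz inequality gives

$$(f(s)-f(t))^2\le2n\sum_j\left[f_{Q_j}(z_{j-1})^2+f_{Q_j}(z_j)^2\right].\tag{4}$$

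Now fix a block $M$, and consider the event that $M$ is one of the components, say $Q_j$. Exchanging $s$ and $t$ on the components that precede $M$ is an involution of this event. It preserves probability by Proposition 1, and it replaces $s$ by $z_{j-1}$. Hence the expectation of $f_M(z_{j-1})^2$ over the event equals that of $f_M(s)^2$, which is at most $\|f_M\|^2$. Exchanging on $M$ as well gives the same bound for $z_j$.

Summing over $M$ in Equation 4, we find that the remaining pairs contribute at most $2n\sum_M\|f_M\|^2=2nN\,\mathcal E(f)$ to the variance. $\square$

**Proof of Theorem 1.** Put $J=\lceil n\log_2(2e^A/\epsilon)\rceil$ and $\lambda_j=2^{-(J-j)/n}$ for $0\le j\le J$. Because $Z_{\lambda_0}\le1+\lambda_0e^A\le1+\epsilon/2$, the point mass at $o$ is within $\epsilon/2$ of $\mu_{\lambda_0}$. At stage $j\ge1$, we perform

$$k=\lceil2nN\ln(4J^2/\epsilon^2)\rceil$$

block updates with parameter $\lambda_j$.

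Suppose first that stage $j$ starts exactly from $\mu_{\lambda_{j-1}}$. Between consecutive stages, each weight grows by a factor between one and two. So the starting density $f$ with respect to $\mu_{\lambda_j}$ lies in $[0,2]$. After $h$ updates the density is $P^hf$, which also lies in $[0,2]$. Let $v_h$ be its variance, and note that $v_0\le1$.

Because $0\preceq P\preceq I$, we have $v_h-v_{h+1}\ge\mathcal E(P^hf)$. Proposition 4 then yields

$$v_{h+1}-6\gamma\le\Big(1-\frac1{2nN}\Big)(v_h-6\gamma).$$

Thus $v_k\le6\gamma+\epsilon^2/(4J^2)$. For $c$ large enough, $\gamma\le\epsilon^2/(8J^2)$, and the distance from $\mu_{\lambda_j}$ is at most $\sqrt{v_k}/2\le\epsilon/(2J)$.

Markov kernels do not increase distance, so the errors of the stages add. After every stage $j$, the actual distribution is within $\epsilon$ of $\mu_{\lambda_j}$.

To estimate $Z_1$, run this procedure with an inverse-polynomial accuracy $\epsilon'$ whose number of stages $J'$ satisfies $(J'+1)\epsilon'\le\epsilon/10$. Doing so only requires a larger $c$. The ratio $Z_{\lambda_j}/Z_{\lambda_{j-1}}$ is the mean of $2^{|X(t)|/n}\in[1,2]$ under $\mu_{\lambda_{j-1}}$. By Hoeffding's inequality, polynomially many independent runs estimate all these ratios within $2\epsilon'$, with probability at least $1-\epsilon$. Because $1\le Z_{\lambda_0}\le1+\epsilon'$, the product of the estimates is within a factor $1\pm\epsilon$ of $Z_1$. $\square$

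## 6 Posterior Inference

A posterior probability, averaged over databases, equals the prior probability. Thus, if crowded mistakes are improbable a priori, they remain improbable given almost every database, however large. In this section, we apply this observation to both kinds of knowledge.

### 6.1 An uncertain ordering

Give each variable a position $t_i\in\{1,\ldots,T\}$, and order the variables by position, breaking ties by index. Let $E_i(t)$ be the set of neighbors of $i$ in $K$ that precede $i$.

**Assumption 2 (Uncertain Ordering)** *The positions are independent, with given distributions $\pi_i$ satisfying $\pi_i(o_i)\ge1-\eta$. Given the positions, the parent sets are independent, and $\Pi_i\subseteq E_i(t)$ has a given distribution $p_i(\,\cdot\,|E_i(t))$.*

A misplaced variable may belong anywhere in the ordering. The distributions $p_i$ are unrestricted, so the user may be entirely unsure which candidate arcs are present. For example, following HGC, we may take $p_i(\Pi|E)$ proportional to $\kappa^{|\Pi\triangle\Pi_i^0|}$ for any $\kappa>0$, where $\Pi_i^0$ is the parent set in a prior network.

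**Theorem 2 (Inference from an Ordering)** *Make Assumptions 1 and 2, with $\eta\le(4e\Delta^2)^{-3}$, and take any BD metric. There is a randomized polynomial-time algorithm such that, for all databases outside a set of prior probability at most $\epsilon$:*

1. *it draws a structure whose distribution is within $\epsilon$ of $p(B_S|D)$; and*
2. *with probability at least $1-\epsilon$, it computes $p(D)$ within a factor $1\pm\epsilon$.*

**Proof.** Put $f_i(E)=\sum_{\Pi\subseteq E}p_i(\Pi|E)\ell_i(\Pi)$. Then

$$p(t,D)=\prod_i\pi_i(t_i)f_i(E_i(t)).\tag{5}$$

Let $w(t)=p(t,D)/p(o,D)$, so that $\mu_1$ is the posterior distribution of the positions. Let $G$ join variables at distance at most two in $K$, and take $d=\Delta^2$. Each factor in Equation 5 depends on the positions in a clique of $G$, and a clique meets at most one component of $X(t)$. Hence $w$ is separable. Each $f_i$ is an average of values of $\ell_i$, and $\pi_i(o_i)\ge1/2$, so Equation 2 gives $Z_1\le e^A$.

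The mean of $\gamma$ over databases is the prior probability of crowding, which is at most $n2^{-L}$ by Proposition 2. By Markov's inequality, $\gamma\le n2^{-L}/\epsilon$ outside a set of databases of probability at most $\epsilon$. Theorem 1 therefore applies with $L=O(\log(nA/\epsilon))$, and $(ed)^L$ is polynomial.

It remains to update a block $M$. Sweep through the $nT$ pairs (position, variable) in lexicographic order, keeping as state the subset of $M$ already placed. When the sweep reaches the fixed position of a variable outside $M$, multiply by that variable's factor. When it reaches a pair whose variable is an unplaced member of $M$, either pass, or place the variable and multiply by its factor. A placement away from $o_i$ carries the additional factor $\lambda$.

The current pair and the state determine which neighbors have already appeared, and hence determine the factor. Paths ending in state $M$ correspond to assignments of positions to $M$, with the correct weights. Summing forward and sampling backward takes $O(2^LnT)$ operations.

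Finally, given $t$, draw each $\Pi_i$ with probability proportional to $p_i(\Pi_i|E_i(t))\ell_i(\Pi_i)$. The second claim follows from $p(D)=Z_1\,p(o,D)$. $\square$

Repeated sampling gives the posterior probability of any efficiently checkable feature, such as an arc or a directed path, to additive error $O(\epsilon)$.

A few mediocre users can replace one very reliable user. Suppose that the positions are independent a priori, with arbitrary distributions. Suppose that $k$ users report every position through known, independent channels, each report being correct with probability at least $2/3$. Given the reports, the positions remain independent. Let $o_i$ be the most probable position. It is wrong no more often than the majority vote, that is, with probability at most $e^{-k/18}$, independently over $i$. The proof above applies if we also average over the reports and add $n\ln T$ to $A$. Thus $O(\log\Delta)$ such users suffice.

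### 6.2 A prior network

Now suppose that the user supplies only a prior network, with parent sets $\Pi_i^0$. The structure prior of HGC (their Equation 16) is

$$p(B_S)\propto\kappa^{\delta},\qquad\delta=\sum_i|\Pi_i\triangle\Pi_i^0|.\tag{6}$$

Arcs may be added, deleted, or reversed, subject to Assumption 1 and acyclicity.

**Theorem 3 (Inference from a Prior Network)** *Make Assumption 1, take any BD metric, and use the prior in Equation 6. Suppose that the prior network has depth at most a constant $h$, and that*

$$(1+\kappa)^\Delta-1\le(4e\Delta^{h+1})^{-3}.$$

*There is a randomized polynomial-time algorithm that, for all databases outside a set of prior probability at most $\epsilon$, draws a structure whose distribution is within $\epsilon$ of $p(B_S|D)$. For these databases, with probability at least $1-\epsilon$, it also computes $\sum_{B_S}\kappa^\delta p(D|B_S)$ within a factor $1\pm\epsilon$.*

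This sum is the constant that converts the score of any structure into its posterior probability.

**Proof.** Let $t_i=\Pi_i$ and $o_i=\Pi_i^0$. Set $w(t)=\kappa^\delta\prod_i\ell_i(\Pi_i)/\ell_i(\Pi_i^0)$ if $t$ is acyclic, and $w(t)=0$ otherwise. Let $G$ join variables at distance at most $h+1$ in $K$, and take $d=\Delta^{h+1}$.

For separability, we must show that $t$ has a directed cycle if and only if $t^Q$ has one for some component $Q$ of $X(t)$. Every cycle contains an exception. Arcs into other variables belong to the prior network, so at most $h$ such variables occur consecutively on a cycle. Hence the exceptions on a cycle of $t$ lie in one component $Q$, and the cycle is present in $t^Q$. Conversely, every variable on a cycle of $t^Q$ is within distance $h$ of $Q$ in $K$. It therefore belongs to no other component of $X(t)$, and the cycle is present in $t$.

Put $\eta=(1+\kappa)^\Delta-1$. This number bounds the total prior weight of the parent sets other than $\Pi_i^0$ at any variable. If $S$ is a union of components of $X(t)$, then restoring the prior parents on $S$ preserves acyclicity, by the previous paragraph. Summing over the parent sets on $S$, we see that this event has prior probability at most $\eta^{|S|}$.

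Also, $Z_1\le(1+\eta)^ne^{A-n}\le e^A$. We now apply Proposition 2, Markov's inequality, and Theorem 1 as before. A block update enumerates at most $2^{\Delta L}$ possibilities. The required sum is $Z_1\prod_i\ell_i(\Pi_i^0)$. $\square$

## 7 Search and the Gold-Standard Network

In this section, we no longer assume that the database comes from the user's prior. Consider any *decomposable score* $\sum_i\sigma_i(\Pi_i)$, such as the logarithm of Equation 1 multiplied by the prior in Equation 6. Here we let $A$ bound $n+\sum_i(\max\sigma_i-\min\sigma_i)$.

**Assumption 3 (Noisy Knowledge of a Structure $B^*$)** *There is a random set $F$, unknown to the learner, with $\Pr(S\subseteq F)\le\eta^{|S|}$ for all $S$. The user supplies one of the following:*

- *an ordering that agrees, on the variables outside $F$, with some topological ordering of $B^*$, in which case we put $d=\Delta^2$; or*
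- *a prior network of depth at most a constant $h$, in which every variable outside $F$ has the same parents as in $B^*$, in which case we put $d=\Delta^{h+1}$.*

*In either case, $\eta\le(4ed)^{-10}$.*

The user's statements about the variables in $F$ may be chosen by an adversary. Define

$$a=(4ed)^{-5},\qquad y=n\ln(2/a)+\ln(1/\epsilon),\qquad\tau=\epsilon/(1+y).$$

**Theorem 4 (Search)** *Make Assumptions 1 and 3, and suppose that the score of $B^*$ is within $\tau$ of the maximum. A randomized polynomial-time algorithm returns a structure whose score is within $\epsilon$ of the maximum, with probability at least $1-3\epsilon$ over $F$ and its own choices.*

**Proof.** Use the graph $G$ of Theorem 2 or Theorem 3, according to the kind of knowledge. For $R\subseteq U$, let $g(R)$ be the best score attainable by overruling the user only on $R$. That is, we may reinsert the variables of $R$ anywhere in the ordering, or change their parents in the prior network.

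By the locality arguments of Section 6, this maximization splits over components:

$$g(R)-g(\emptyset)=\sum_{Q\text{ a component of }R}\big(g(Q)-g(\emptyset)\big).\tag{7}$$

We can compute $g(Q)$ and a maximizer in time $2^{O(|Q|)}$ times a polynomial. For a prior network, we enumerate parent sets. For an ordering, we leave $n$ free positions before and after each variable, and use the sweep of Theorem 2 with maxima in place of sums.

Regard the sets $R$ as binary configurations, with $o=\emptyset$. Define the separable weight

$$w(R)=a^{|R|}\exp\big((g(R)-g(\emptyset))/\tau\big)$$

if all components of $R$ have size at most $L$, and $w(R)=0$ otherwise. Then $\ln Z_1\le n+A/\tau$.

By Proposition 2, except with probability $n2^{-L}$, the set $F$ is not $(L,1/10)$-crowded. Fix such an $F$. Its components have size at most $L$, and $g(F)$ is within $\tau$ of the maximum score.

To bound $\gamma$, let $R$ have positive weight and be $(L,1/3)$-crowded, with witness $Q$. Let $W$ consist of $Q$ and all components of $R\cup F$ that meet $Q$. Then $W$ is connected, $|W|>L$, and

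$$|W|\le|Q|+|R\cap(W\setminus Q)|+|F\cap W|\le3|R\cap W|+|F\cap W|.$$

Because $|F\cap W|\le|W|/10$, we obtain

$$|R\cap W|-|F\cap W|\ge|W|/5.$$

Exchange $R$ and $F$ inside $W$, and call the results $R'$ and $F'$. By Equation 7, $g(R')+g(F')=g(R)+g(F)$. Because $g(F')\le g(F)+\tau$, we have $g(R')\ge g(R)-\tau$. Every component of $R'$ is a component of $R$ or of $F$, and so has size at most $L$. Therefore

$$w(R)\le e\,a^{|W|/5}\,w(R').$$

For fixed $W$ and fixed $R\cap W$, the map from $R$ to $R'$ is injective. Consequently,

$$\gamma\le e\sum_{k>L}n(ed)^k\,2^k\,a^{k/5}=en2^{-L}.$$

Choose $L=O(\log(nA/\epsilon))$ so large that $n2^{-L}\le\epsilon$ and that Theorem 1 applies with $n+A/\tau$ in place of $A$. Draw $R$ using that theorem, and return a structure of score $g(R)$.

Comparing each weight with $w(F)$ shows that $g(R)<g(F)-\tau y$ has probability at most $2^na^{-n}e^{-y}=\epsilon$ under $\mu_1$. Otherwise, $g(R)$ is within $\tau(1+y)=\epsilon$ of the maximum. Adding the sampling error and the probability that $F$ is crowded completes the proof. $\square$

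HGC evaluate a learned distribution $p$ by its cross entropy $\sum q\ln(q/p)$ with respect to a gold standard $q$. We obtain the following guarantee for that criterion.

**Theorem 5 (Learning a Gold Standard)** *Let $q$ be the distribution of any Bayesian network with structure $B^*$ and at most a constant number $r$ of states per variable. Make Assumptions 1 and 3. From $\mathrm{poly}(n,1/\epsilon)$ independent cases, in polynomial time, we can construct a network on $K$ whose cross entropy with respect to $q$ is at most $3\epsilon$, with probability at least $1-5\epsilon$.*

**Proof.** Let $H$ denote entropy under $q$. For any network $p$,

$$\sum q\ln\frac qp=\Big[\sum_iH(x_i|\Pi_i)-H(U)\Big]+\sum_i\mathrm E_q\ln\frac{q(x_i|\Pi_i)}{p(x_i|\Pi_i)}.\tag{8}$$

The bracket is nonnegative for every structure, and zero for $B^*$.

There are at most $n2^\Delta$ conditional entropies, each involving at most $r^{\Delta+1}$ cells. By Hoeffding's inequality and the Hölder continuity of entropy, polynomially many cases estimate them all within $\tau/(2n)$, with probability at least $1-\epsilon$. Use the negated estimates as the $\sigma_i$. The score of $B^*$ is then within $\tau$ of the maximum. The proof of Theorem 4 applies to every such score whenever $F$ is not crowded. It yields a structure whose bracket is at most $\epsilon+\tau\le2\epsilon$.

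Fit the parameters from $m$ fresh cases, as posterior means with all exponents equal to one. For a binomial count $Y$ with $k$ trials and success probability $\theta$, we have $\mathrm E[\theta/(Y+1)]\le1/(k+1)$. With Jensen's inequality, this bounds the expected cross entropy of a table row fitted from $k$ cases by $\ln\frac{k+r}{k+1}\le\frac r{k+1}$.

Applying the same binomial bound to the counts of parent instances, we find that the last sum in Equation 8 has mean at most $nr^{\Delta+1}/(m+1)$. For $m\ge nr^{\Delta+1}/\epsilon^2$, it exceeds $\epsilon$ with probability at most $\epsilon$. $\square$

The gold standard may contain deterministic relations, arbitrarily weak arcs, and dependencies that cancel.

## 8 Limitations

Our results on prior networks require bounded depth, whereas those on orderings do not. The difference is real. In a deep network, acyclicity can couple many distant repairs. The following proof hides a solution by splitting each bit into random shares, a device from leakage-resilient cryptography (Ishai et al., 2003).

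**Proposition 5 (Deep Prior Networks)** *Fix $0<\eta<1$. Suppose that a randomized polynomial-time algorithm receives a decomposable score on a candidate graph of degree at most 10, together with an optimal structure from which each arc has been deleted independently with probability $\eta$. Suppose that, for every such score and optimal structure, it returns a structure within $1/2$ of the maximum with probability at least $1/2$. Then NP = RP.*

**Proof.** Take a 3SAT formula with $n_0$ Boolean variables, each occurring at most four times. This problem is NP-complete (Tovey, 1984). Represent each Boolean variable $z$ as the parity of $k=\lceil\eta^{-8}\ln(10n_0)\rceil$ shares $z_1,\ldots,z_k$.

A *contact* is a pair of new nodes, a tail and a head, with an optional arc from tail to head. We build the candidate graph from contacts and required arcs, in three steps.

1. Give each share eight contacts for each of its two values. For every two contacts of a share with opposite values, add required arcs from the head of each to the tail of the other. The two optional arcs together would then close a cycle.
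2. For each occurrence of $z$, create a *ladder* with nodes $(j,p)$, where $0\le j\le k$ and $p\in\{0,1\}$. For all $j\ge1$ and $p,b\in\{0,1\}$, take an unused contact of $z_j$ with value $b$. Add required arcs from $(j-1,p)$ to its tail, and from its head to $(j,p\oplus b)$.
3. Join the three ladders of each clause in a ring. From each ladder, a required arc leads from $(k,p)$ to the node $(0,0)$ of the next, where $p$ is the value that falsifies the literal.

The degree is at most 10. Each optional arc scores one, each required arc scores more than the number of contacts, and reversed arcs score zero.

Given values for the shares, include all required arcs and the optional arcs of the matching contacts. In a contact that does not match, the tail has no outgoing arc and the head has no incoming arc. Hence no cycle uses an arc from step 1. Within a ladder, $(0,0)$ reaches $(k,p)$ exactly when $z=p$. Thus the structure is acyclic exactly when no clause is false.

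Call the score of all required arcs plus eight per share the *target*. No structure exceeds the target. A structure attains it only by including all required arcs and one full set of eight contacts for each share. Such a structure therefore encodes a satisfying assignment.

Suppose that the formula is satisfiable. Split a satisfying assignment into uniformly random shares, and apply the deletions to the resulting optimal structure. Index the deletion decisions for a share by $1,\ldots,8$, regardless of its value. If all eight arcs are deleted, the noisy copy does not depend on that share.

With probability at least $0.9$, this happens to some share of every Boolean variable. Given such a pattern of deletions, the remaining shares are independent and uniform. We can then generate the noisy copy from uniform shares, without knowing a solution. Running the algorithm on this copy finds a satisfying assignment with probability at least $0.4$. $\square$

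The error rate must also shrink with the degree. Call a function *local* if, for some constant $c_0$, each output bit depends on at most $c_0$ input bits and each input bit affects at most $c_0$ output bits. Applebaum et al. (2009) construct families of local one-way functions from the hardness of decoding random linear codes.

**Proposition 6 (Frequent Mistakes)** *If local one-way functions exist with constant $c_0$, then for every fixed integer $k\ge1$, no polynomial-time algorithm achieves the sampling guarantee of Theorem 2 for all BD metrics with $\Delta=c_0k$ and $\eta=1/k$.*

**Proof.** Let $\phi$ be such a function, with $b$ outputs. Create a binary variable at position 2 for each output. For each input, create $k$ binary variables, each at position 3 with probability $2^{-1/k}\ge1-1/k$ and at position 1 otherwise. Let the input bit be one if any of its $k$ variables is at position 1. The input string $z$ is then uniform. Join each output variable in $K$ to the variables of the inputs on which it depends.

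Input variables take no parents and have symmetric priors. Each output variable takes all preceding neighbors as parents, so its parent set determines the corresponding bit of $\phi(z)$. For every parent instance, give that value exponent $10b$ and the other value exponent one.

In a database of one case, the outputs equal $\phi(z)$ with probability at least $0.9$, and the other entries are fair coins. A posterior draw $z'$ has the same joint distribution with the database as $z$ has. Thus $\phi(z')$ also equals the observed outputs with probability at least $0.9$. Running the sampler with $\epsilon=0.1$ on a case made of $\phi(z)$ and fair coins therefore inverts $\phi$ with probability at least $0.6$. $\square$

Under this cryptographic assumption, the largest error rate for which Theorem 2 holds lies between orders $\Delta^{-6}$ and $\Delta^{-1}$. We have not determined it. Our constants are far below the noise levels in the experiments of HGC, and our polynomials have high degree. We also require that the candidate graph contain every true arc. Whether a noisy ordering suffices when that graph must itself be learned is not settled here.
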